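# On the Complexity of Estimating the Easiest Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how cheaply a divergence can be estimated when we are free to choose the divergence. A reference $q$ over $k$ symbols is known, and $p$ is observed through samples. Rényi divergences of integer order $\alpha\ge2$ need sublinearly many samples when $q$ is almost uniform, but unboundedly many when $q$ has tiny masses. We consider every replacement that keeps the data processing inequality and the usual normalization.

For each fixed accuracy $\delta<1/2$, we show that the cheapest one has worst-case sample complexity $k^{1-\rho_J+o(1)}$, where $J=\lceil 1/(2\delta)\rceil-1$ and $\rho_J$ is given by an explicit recursion. The first exponents are $\frac12,\frac23,\frac34,\frac{33}{40}$, and $\rho_J=\Theta(\gamma^J)$ for an algebraic number $\gamma=0.7130\ldots$. We also give a continuous patch of the Rényi divergence of order 2, capped at one bit, which obeys data processing and has strongly sublinear complexity for every reference.

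Any such divergence must be tuned to $k$. For $\delta<1/4$, a divergence fixed in advance either blows up on two symbols or needs $\Omega(k/\log k)$ samples at the uniform reference.

## I. Introduction

### A. Patching Rényi Divergences

An anomaly detector compares observed data with a stored profile $q$, often through the Rényi divergence
$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_i p_i^\alpha q_i^{1-\alpha}.$$
Skorski [Sko17] identified two features of this estimation problem. For integer $\alpha\ge 2$ and almost uniform $q$, it takes only $O(k^{1-1/\alpha})$ samples. For general $q$, no bound in terms of $k$ is possible. He related the second fact to the practice of dropping or rounding up small reference probabilities.

These patches lose the data processing inequality. For example, splitting a symbol into two equal halves is reversible, yet it can push the symbol below the rounding threshold and change the score. Total variation obeys data processing and never blows up, but it costs $\Theta(k/\log k)$ samples [VV11, JHW18].

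This suggests a question. *Is the blow-up the price of strongly sublinear estimation? Among all divergences that obey data processing, how cheap is the cheapest?*

### B. Our Contribution and Related Works

**a) The exact exponent.** We determine the complexity of the cheapest divergence, up to a factor $k^{o(1)}$, at every fixed accuracy (Table I). The lower bound assumes neither continuity, nor additivity, nor the form of an $f$-divergence.

| Accuracy | $J$ | Via tolerant testing [CJKL22] | Optimum (Corollary 1) |
|---|---|---|---|
| $1/4\le\delta<1/2$ | 1 | $1/2$ | $1/2$ |
| $1/6\le\delta<1/4$ | 2 | $5/6$ | $2/3$ |
| $1/8\le\delta<1/6$ | 3 | $13/14$ | $3/4$ |
| $1/10\le\delta<1/8$ | 4 | $29/30$ | $33/40$ |
| any $\delta<1/2$ | $\lceil\frac1{2\delta}\rceil-1$ | $1-\Theta(2^{-J})$ | $1-\Theta(\gamma^J)$ |

*Table I. The exponent of $k$ in the sample complexity, in the worst case over $p$ and the known reference $q$.*

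The closest earlier works treat particular distances. Daskalakis, Kamath and Wright [DKW18] classify the testing problems formed from five standard distances. Canonne, Jain, Kamath and Li [CJKL22] show that distinguishing total variation at most $\varepsilon_1$ from at least $\varepsilon_2$ takes $\tilde\Theta(\sqrt k/\varepsilon_2^2+k\varepsilon_1/\varepsilon_2^2)$ samples when $\varepsilon_1\ll\varepsilon_2^2$.

Running $J$ such tests with balanced thresholds estimates a step function of total variation, and this gives the third column of Table I. The first row is essentially identity testing [Pan08, ADK15]. To our knowledge, the minimum over all divergences has not been studied before.

**b) A patch that keeps data processing.** We round $q_i$ up by a small multiple of $p_i$, rather than to a fixed floor, and combine several such multiples. The resulting divergence is continuous, and it equals $\min\{1,D_2\}+o(1)$ on pairs with bounded likelihood ratio. It can be estimated from $k^{1-2^{-O(1/\delta)}}$ samples for every $q$ (Theorem 2). By our lower bound, the exponential dependence on $1/\delta$ is necessary.

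**c) Blow-up versus sublinearity.** For every divergence and every $\delta<1/4$, the complexity on two symbols times the complexity at the uniform reference is $\Omega(k/\log k)$ (Theorem 4). Bounds of order $k/\log k$ were known for specific functionals, including total variation and non-integer Rényi entropies [Wan26, AK26]. Theorem 4 shows that a fixed divergence can beat this order only by suffering the blow-up observed in [Sko17].

### C. Our Techniques

For the upper bounds we use Algorithm 1. It combines the falling powers of [AOST17, Sko17] with a chi-square statistic in the style of [CDVV14, ADK15]. Its weights come from a separate sample, as in [CJKL22]. In Theorem 1 we handle the lightest reference symbols through their total mass, as in [DKW18].

> **Algorithm 1: Estimation of a skewed collision sum**
>
> *Input:* reference $q$, skew $b\ge1$, floor $\theta>0$, sample parameter $n$.
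>
> 1. Compute the empirical distribution $\hat p$ of $n$ samples.
> 2. Set $w_i=1/(\hat p_i+bq_i+\theta)$.
> 3. Draw $\mathrm{Poi}(n)$ fresh samples, with counts $n_i$.
> 4. Return $\hat V=\sum_i w_i\left(n_i(n_i-1)/n^2-2q_in_i/n+q_i^2\right)$.

For the lower bounds we use moment matching under Poisson sampling [WY16]. We match moments by Lagrange interpolation at square nodes, a device also used in [Wan26].

The difficulty is that an arbitrary divergence cannot be evaluated on the hard instances. We therefore build a chain of indistinguishable instances and *change the reference between consecutive links*, which data processing permits. A rare event obtained in one link is spread over many symbols, where it hides a more probable event in the next link. Each link raises the divergence by at most $2\delta$. One recursion governs both this chain and the estimator.

### D. Organization

Section II gives the definitions. Sections III and IV state the upper and lower bounds, and Section V concludes. The theorems are proved in the appendices.

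## II. Preliminaries

Logarithms are to base 2. A *pair* $(p,q)$ consists of two distributions on the same finite alphabet, where $q$ has full support. We write $u_k$ for the uniform distribution on $k$ symbols, $d_{TV}$ for total variation, and $|\mu|$ for the total mass of a nonnegative vector.

**Definition 1 (Divergence).** A *divergence* is a real function $D$ on pairs such that:

1. $D(Wp\|Wq)\le D(p\|q)$ whenever a channel $W$ maps $(p,q)$ to a pair;
2. $D(q\|q)=0$, and $D\big((1,0)\,\|\,(\frac12,\frac12)\big)=1$.

We call the last pair the *one-bit pair*. All Rényi divergences satisfy the definition, and so does $2d_{TV}$. Any other positive value at the one-bit pair only rescales the accuracy.

**Definition 2 (Sample complexity).** Let $S_D(q,\delta)$ be the least $n$ for which some estimator, given $n$ independent samples from any $p$, is within $\delta$ of $D(p\|q)$ with probability at least $2/3$. Let $S_D(k,\delta)$ be the supremum over references on at most $k$ symbols, and put
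$$S^*(k,\delta)=\min_D S_D(k,\delta).$$
The minimizing divergence may depend on $k$ and $\delta$.

**Definition 3 (Skewed collision sums).** For $b\ge1$ and $\theta\ge0$, let
$$V_{b,\theta}=\sum_i\frac{(p_i-q_i)^2}{p_i+bq_i+\theta},\qquad V_b=V_{b,0}.$$

The sums $V_b$ are the known skewed versions of the Vincze–Le Cam divergence (cf. [GV01]). They are nonincreasing in $b$. They obey data processing because $(x-1)^2/(x+b)$ is convex. Note that $bV_b$ is $\chi^2(p\|q)=2^{D_2(p\|q)}-1$ with each denominator $q_i$ raised to $q_i+p_i/b$.

**Definition 4 (Exponents).** Let $f_0=0$ on $[0,1]$. For $y\ge0$ and $z\in[0,1]$, define
$$g_j(y)=\max\{z\in[0,1]:f_j(z)\le y\},$$
$$f_{j+1}(z)=\max\big\{0,\ f_j(z)+2z-g_j(f_j(z)+z)\big\}.\tag{1}$$
Put $\rho_j=g_j(0)$.

Informally, consider an event that receives $k^{1-z}$ of the samples. Then $k^{f_j(z)}$ is the likelihood ratio it can reach after $j$ links of the chain.

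Let $\varphi=(1+\sqrt5)/2$, and let $\gamma=0.7130\ldots$ be the positive root of $\varphi^3\gamma^2=\varphi\gamma+1$.

**Lemma 1 (Properties of the recursion).**

- (a) The function $f_j$ is continuous, vanishes on $[0,\rho_j]$, and increases with slope at least 1 on $[\rho_j,1]$. The function $g_j$ is its inverse on the latter interval, continued by the constant 1.
- (b) We have $g_j(f_j(z)+z)\ge z$ and $f_j(z)\le f_{j+1}(z)\le f_j(z)+z$.
- (c) The values $\rho_0,\dots,\rho_4$ are $1,\frac12,\frac13,\frac14,\frac7{40}$.
- (d) We have $\gamma^{j+2}\le\rho_j\le\gamma^j$.

The proof is in Appendix A.

## III. Upper Bounds on the Sample Complexity

**Theorem 1 (An optimal divergence).** *Fix $J\ge1$. For each $k\ge2$ there is a divergence $D$ with*
$$S_D\Big(k,\frac1{2(J+1)}\Big)=O_J\big(k^{1-\rho_J}\log k\big).$$
*It takes values in $[0,1]$, is positive whenever $p\ne q$, and equals 1 whenever $d_{TV}(p,q)\ge1/2$.*

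This divergence is a step function of finitely many sums $V_b$. With more samples we can use a continuous formula that follows the Rényi divergence.

**Theorem 2 (A patch of the Rényi divergence).** *Fix an integer $m\ge2$. For $k\ge2$, put $\sigma=2^{-m}$, $b_j=k^{(2^{m-j+1}-1)\sigma}$ and $\kappa=(b_m+2)/(b_m+1)$. Then*
$$\tilde D(p\|q)=\max_{1\le j\le m}\min\Big\{\frac jm,\ \log\big(1+\kappa\, b_jV_{b_j}\big)\Big\}$$
*is a continuous divergence, and $S_{\tilde D}(k,1/m)=O_m(k^{1-\sigma}\log k)$. If $p_i\le Bq_i$ for all $i$, then*
$$\big|\tilde D(p\|q)-\min\{1,D_2(p\|q)\}\big|\le\log(1+Bk^{-\sigma}).$$

The sample bound holds for all pairs, whatever their likelihood ratios. Both theorems are proved in Appendix B.

## IV. Sample Complexity Lower Bounds

The two theorems of this section are proved in Appendix C.

**Theorem 3 (Lower bound for all divergences).** *Fix $J\ge1$, $0<\delta<1/(2J)$ and $\rho>\rho_J$. For all sufficiently large $k$, every divergence $D$ satisfies $S_D(k,\delta)>k^{1-\rho}$.*

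**Corollary 1 (Complexity of the easiest divergence).** *Fix $0<\delta<1/2$, and let $J=\lceil1/(2\delta)\rceil-1$. Then*
$$S^*(k,\delta)=k^{1-\rho_J+o(1)},\qquad \gamma^{J+2}\le\rho_J\le\gamma^J.$$

*Proof.* We have $\frac1{2(J+1)}\le\delta<\frac1{2J}$. Apply Theorems 1 and 3 and Lemma 1(d). ∎

The next theorem explains why the divergences of Section III depend on $k$.

**Theorem 4 (Blow-up versus sublinearity).** *There are absolute constants $c,k_0>0$ such that every divergence $D$ satisfies*
$$S_D(2,\delta)\cdot S_D(u_k,\delta)\ge c\,\frac{k}{\log k}\qquad\text{for all }0<\delta<\tfrac14,\ k\ge k_0.$$

**Corollary 2 (Fixed divergences).** *Fix $0<\delta<1/4$ and a divergence $D$. Then $S_D(k,\delta)=\Omega(k/\log k)$. This order is attained by $2d_{TV}$.*

*Proof.* If $S_D(2,\delta)=\infty$, then $S_D(k,\delta)=\infty$ for all $k\ge2$. Otherwise $S_D(2,\delta)$ is a constant, and Theorem 4 applies. Total variation to a known reference can be estimated to any fixed accuracy from $O(k/\log k)$ samples [VV11, JHW18]. ∎

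## V. Conclusion

A divergence can obey data processing and still be estimable from strongly sublinearly many samples at every reference. For $\delta<1/4$ it must be tuned to the alphabet size, and the best possible saving in the exponent is of order $\gamma^{1/(2\delta)}$. We have not determined the factor $k^{o(1)}$ in Corollary 1. Nor do we know whether a divergence that follows $D_2$, as in Theorem 2, can attain the optimal exponent.

## Appendix A. Proof of Lemma 1

**(a)** The statement holds for $j=0$. If it holds for $j$, then $g_j$ is nondecreasing and 1-Lipschitz. Hence $G_j(y)=y-g_j(y)$ is continuous and nondecreasing. Equation (1) reads
$$f_{j+1}(z)=\max\{0,\ z+G_j(f_j(z)+z)\}.\tag{2}$$
The second entry is continuous, has slope at least 1, is nonpositive at 0, and is positive at 1. This proves (a) for $j+1$.

**(b)** The first inequality follows from the definition of $g_j$, and it gives $f_{j+1}(z)\le f_j(z)+z$. For $z\ge\rho_j$, the Lipschitz property gives $g_j(f_j(z)+z)\le2z$, so $f_{j+1}(z)\ge f_j(z)$. For $z<\rho_j$ we have $f_j(z)=0$.

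**(c)** By (a) and (b), $\rho_{j+1}$ is the unique solution of $2z=g_j(z)$. Successive substitution gives:

- $f_1(z)=\max\{0,2z-1\}$, so $g_1(y)=\frac{y+1}2$ on $[0,1]$.
- $f_2(z)=\max\{0,\frac{3z-1}2,\frac{5z-2}2\}$ on $[0,\frac23]$, so $g_2(y)=\frac{2y+2}5$ on $[\frac14,\frac23]$.
- $f_3(z)=\frac{25z-7}{10}$ on $[\frac13,\frac7{15}]$, so $g_3(y)=\frac{10y+7}{25}$ on $[\frac2{15},\frac7{15}]$.

Together with $g_0=1$, these give the stated values.

**(d)** Put
$$F_1(z)=\varphi(z-1),\qquad F_2(z)=\varphi^2z-\varphi^3\gamma,\qquad F=\max\{0,F_1,F_2\}.$$
Then $F$ equals $0$ on $[0,1]$, equals $F_1$ on $[1,1/\gamma]$, and equals $F_2$ beyond. Let $Y(z)=z+\max\{0,F_1(z)\}$. We have $y-F_2^{-1}(y)=y/\varphi-\varphi\gamma$. Substituting $y=z$ and $y=z+F_1(z)$ gives
$$\max\{0,\ z+Y(z)-F_2^{-1}(Y(z))\}=\gamma F(z/\gamma).\tag{3}$$
Equation (2) is unchanged when all arguments and values are measured in a unit $t$. In the two inductions below we rescale $f_j$, $g_j$ and $f_{j+1}$ in this way.

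First we show that $f_j\ge F$ on its whole domain, in the unit $t=\gamma^j$. This holds for $j=0$. If it holds for $j$, then $g_j\le F_2^{-1}$ and $f_j(z)+z\ge Y(z)$. By (2) and (3), $f_{j+1}(z)\ge\gamma F(z/\gamma)$, which is the claim in the unit $\gamma t$. Hence $\rho_j\le\gamma^j$.

Next we show that $f_j\le F$ on $[0,\gamma^{-2}]$, in the unit $t=\gamma^{j+2}$. This holds for $j=0$, so assume it for $j$. For $z\in[\gamma,1/\gamma]$ we have $f_j(z)+z\le Y(z)$ and
$$F_2(\gamma^{-1})<0.66<Y(z)<2.06<F_2(\gamma^{-2}).$$
Thus $w=F_2^{-1}(Y(z))$ lies in $[\gamma^{-1},\gamma^{-2}]$. It satisfies $f_j(w)\le F(w)=Y(z)$, so $g_j(Y(z))\ge w$. By (2) and (3), $f_{j+1}(z)\le\gamma F(z/\gamma)$ on $[\gamma,1/\gamma]$. In particular $f_{j+1}(\gamma)=0$, so the bound also holds on $[0,\gamma]$. This is the claim in the unit $\gamma t$. Hence $\rho_j\ge\gamma^{j+2}$. ∎

## Appendix B. Proofs of Theorems 1 and 2

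**Lemma 2.** *Fix $\eta,\epsilon\in(0,\frac12]$. Let $q$ have at most $k$ symbols, let $A$ be an event, and let $b\ge1$ and $0<\theta\le1$. With $O_{\eta,\epsilon}(\theta^{-1}\log k)$ samples, Algorithm 1 satisfies, with probability at least $1-\epsilon$,*
$$|\hat V-V_{b,\theta}|\le\eta V_{b,\theta}+\theta\Big(1+\frac{\sqrt k}b\Big),\qquad|\hat p(A)-p(A)|\le\eta\,(p(A)+\theta).$$

*Proof.* Take $n=\lceil C\theta^{-1}\log k\rceil$ with $C=C(\eta,\epsilon)$ large. For any event $E$, the Chernoff bound gives
$$\Pr\big[|\hat p(E)-p(E)|>\tfrac\eta4(p(E)+\theta)\big]\le2e^{-\Omega(\eta^2n\theta)}.$$
Apply this to $A$ and to all singletons, and condition on a first sample for which none of these deviations occurs. Each $w_i$ is then within a factor $1\pm\eta/3$ of $1/(p_i+bq_i+\theta)$. So the conditional mean $\bar V=\sum_iw_i(p_i-q_i)^2$ is within the same factor of $V_{b,\theta}$.

The counts are independent Poisson variables, which gives
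$$\operatorname{Var}\hat V=\sum_iw_i^2\Big(\frac{2p_i^2}{n^2}+\frac{4p_i(p_i-q_i)^2}n\Big)\le\frac{12\bar V}n+\frac{4k}{b^2n^2}.$$
Here we used $p_i^2\le2(p_i-q_i)^2+2q_i^2$, together with $w_ip_i\le2$, $w_i\le n$ and $w_iq_i\le1/b$. By Chebyshev's inequality, with probability at least $1-\epsilon/3$,
$$|\hat V-\bar V|\le O_\epsilon\Big(\sqrt{\bar V/n}+\frac{\sqrt k}{bn}\Big)\le\frac\eta3\bar V+\theta\Big(1+\frac{\sqrt k}b\Big).$$
Finally, we abort if the Poisson sample size exceeds $2n$, which has probability at most $1/n$. ∎

Each proof below calls Lemma 2 a bounded number of times. We choose $\epsilon$ so that all calls succeed together with probability at least $2/3$, and we argue on that event.

### Proof of Theorem 1

**The divergence.** Put $\theta=k^{\rho_J-1}/(4\cdot54^J)$. Define finite sets by
$$Z_J=\{\rho_J\},\qquad Z_j=Z_{j+1}\cup\{g_j(f_j(z)+z):z\in Z_{j+1}\}.$$
Let $\mathcal C_0$ consist of the pairs with $p=q$. For $1\le j\le J$, let $\mathcal C_j$ consist of the pairs with
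$$V_{k^{f_j(z)}}\le54^j\,\theta k^{1-z}\qquad\text{for all }z\in Z_j.\tag{4}$$
Pairs in $\mathcal C_0$ satisfy (4) with $j=0$. The classes are closed under channels, and by Lemma 1(b) they increase with $j$.

Let $\ell(p,q)$ be the least $j$ with $(p,q)\in\mathcal C_j$, or $J+1$ if there is none. Set $D=\ell/(J+1)$. This function obeys data processing and vanishes exactly when $p=q$.

The class $\mathcal C_J$ is $\{V_1\le1/4\}$, and Cauchy–Schwarz gives $V_1\ge2d_{TV}^2$. So $D=1$ whenever $d_{TV}\ge1/2$, and in particular at the one-bit pair.

**A test between consecutive classes.** For $0\le j<J$, we build a test that accepts pairs in $\mathcal C_j$ and rejects pairs outside $\mathcal C_{j+1}$. For each $z\in Z_{j+1}$, put
$$c=k^{f_j(z)},\quad b=k^{f_{j+1}(z)},\quad b'=ck^z,\quad z'=g_j(f_j(z)+z),\quad u=\theta k^{1-z}.$$
Lemma 1(b) and (1) give $1\le b'/b\le k^{z'-z}$. Let $A=\{i:q_i\le\theta/b'\}$, so that $q(A)\le u/c$. Define
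$$\Gamma=p(A)+u+2\frac{b'}bV_{b',\theta}.$$

For $i\in A$, the $i$-th term of $V_b$ is at most $p_i+q_i$. For $i\notin A$, we have $p_i+b'q_i+\theta\le2(b'/b)(p_i+bq_i)$. Hence every pair on at most $k$ symbols satisfies
$$V_b\le\Gamma.\tag{5}$$

Now suppose $(p,q)\in\mathcal C_j$. If $p_i>2cq_i$, the $i$-th term of $V_c$ is at least $p_i/6$. By (4) at $z$,
$$p(A)\le2c\,q(A)+6V_c\le8\cdot54^ju.$$
Since $k^{f_j(z')}\le b'$, condition (4) at $z'$ gives
$$\frac{b'}bV_{b',\theta}\le k^{z'-z}\,54^j\theta k^{1-z'}=54^ju.$$
Therefore
$$\Gamma\le11\cdot54^ju\qquad\text{on }\mathcal C_j.\tag{6}$$

Estimate $p(A)$ and $V_{b',\theta}$ by Lemma 2 with $\eta=1/2$. For any pair, the resulting $\hat\Gamma$ satisfies
$$|\hat\Gamma-\Gamma|\le\frac\Gamma2+\theta+2\theta\frac{b'}b+2\theta\frac{\sqrt k}b\le\frac\Gamma2+5u.$$
The last step uses $z'\le1$ and $b\ge k^{f_1(z)}\ge k^{z-1/2}$.

The test accepts if $\hat\Gamma\le22\cdot54^ju$ for every $z\in Z_{j+1}$. By (6), it accepts on $\mathcal C_j$. If it accepts, then $\Gamma\le54^{j+1}u$ for every $z\in Z_{j+1}$, and (5) shows that the pair is in $\mathcal C_{j+1}$.

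**The estimator.** Run the $J$ tests and let $r$ be the number of rejections. Test $j$ rejects if $j\le\ell-2$ and accepts if $j\ge\ell$, so $r\in\{\ell-1,\ell\}$. The output $(r+\frac12)/(J+1)$ therefore has error $\frac1{2(J+1)}$. The number of samples is $O_J(\theta^{-1}\log k)$. ∎

### Proof of Theorem 2

Write $R_j=\log(1+\kappa b_jV_{b_j})$. Each $R_j$ is continuous, obeys data processing, and vanishes at $p=q$, so the same holds for $\tilde D$. At the one-bit pair, $bV_b=(b+1)/(b+2)$. Hence $R_m=1$ and $\tilde D=1$ there.

If $p\le Bq$, then $b_j\ge k^\sigma$ gives
$$\frac{\chi^2(p\|q)}{1+Bk^{-\sigma}}\le b_jV_{b_j}\le\chi^2(p\|q).$$
Also $1\le\kappa\le1+k^{-\sigma}$ and $B\ge1$. Thus $|R_j-D_2|\le\log(1+Bk^{-\sigma})$ for all $j$, which proves the approximation claim.

For estimation, put $\eta=1/(20m)$ and $\theta=\eta k^{\sigma-1}$. Fix $j\ge2$, and write $b=b_j$ and $b'=b_{j-1}=k^\sigma b^2$. With $r_i=q_i+p_i/b$ we have $|p_i-q_i|\le br_i$. Using $\frac1{r+\tau}\ge\frac1r-\frac\tau{r^2}$, we obtain
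$$b'V_{b'}\ \ge\ b'V_{b',\theta}\ \ge\ \sum_i\frac{(p_i-q_i)^2}{r_i+\theta/b'}\ \ge\ bV_b-\frac{k\theta b^2}{b'}\ =\ bV_b-\eta.$$
Let $\hat V$ estimate $V_{b',\theta}$ as in Lemma 2, and put $H_j=\max\{0,b'\hat V\}$. Since $b'\le k^{1-\sigma}$, we have $\theta(b'+\sqrt k)\le2\eta$. Therefore
$$(1-\eta)\,bV_b-3\eta\le H_j\le(1+\eta)\,b'V_{b'}+2\eta.$$
As $\kappa\le3/2$, the quantity $E_j=\log(1+\kappa H_j)$ lies between $R_j+\log(1-5\eta)$ and $R_{j-1}+\log(1+3\eta)$. In particular,
$$R_j-\tfrac1m\le E_j\le R_{j-1}+\tfrac1m.$$

Output the maximum of $1/m$ and the numbers $\min\{j/m,E_j\}$ for $2\le j\le m$. The left inequality shows that the output is at least $\tilde D-1/m$. The right inequality gives
$$\min\{\tfrac jm,E_j\}\le\min\{\tfrac{j-1}m,R_{j-1}\}+\tfrac1m,$$
so the output is at most $\tilde D+1/m$. ∎

## Appendix C. Proofs of Theorems 3 and 4

The first lemma lets us change the reference.

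**Lemma 3 (Simulation).** *Let $(p,q)$ be a pair with $p\propto q+\sum_{t=1}^T\nu_t$. Suppose that $0\le\nu_t\le x_tq$ coordinatewise and $|\nu_t|\le\epsilon_t$, where $x_t\ge1$ and $\epsilon_t>0$. If another pair $(p',q')$ has events $A_1,\dots,A_T$ with*
$$p'(A_t)\ge2T\big(\epsilon_t+x_t\,q'(A_t)\big),$$
*then $D(p\|q)\le D(p'\|q')$ for every divergence $D$.*

*Proof.* Divide all the $\nu_t$ by $1+\sum_s|\nu_s|$. Their bounds still hold, and now $p=q+\sum_t(\nu_t-|\nu_t|q)$. Put $d_t=p'(A_t)-q'(A_t)\ge p'(A_t)/2$, and define
$$W(\cdot\mid i)=q+\sum_t\frac{\mathbf 1_{A_t}(i)-q'(A_t)}{d_t}\,\big(\nu_t-|\nu_t|q\big).$$
Each summand has total mass zero. Coordinatewise, it is at least $-(\epsilon_t+x_tq'(A_t))\,q/d_t\ge-q/T$. So $W$ is a channel. It satisfies $Wq'=q$ and $Wp'=p$. ∎

**Lemma 4 (Moment matching).** *Let $0<2a\le a'\le h/2$, and let $L\ge1$ be an integer. There are random variables $U,U'\in[0,L^2h]$ with the same first $L$ moments such that*
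$$U\ge a,\quad \mathbb E[U-a]\le\frac{7aa'}h,\quad \Pr[U'=a']\ge\frac a{2a'},\quad \Pr[U'=0]\ge1-\frac a{a'}-\frac{5a}h.$$

*Proof.* For every polynomial $P$ of degree at most $L+1$, Lagrange interpolation gives
$$P(a)=c_0P(0)+c_*P(a')+\sum_{l=1}^Lc_lP(l^2h).$$
The coefficients satisfy
$$1\ge c_0=\Big(1-\frac a{a'}\Big)\prod_l\Big(1-\frac a{l^2h}\Big)\ge1-\frac a{a'}-\frac{2a}h,\qquad c_*=\frac a{a'}\prod_l\frac{l^2h-a}{l^2h-a'}\ge\frac a{a'},$$
$$|c_l|\le\frac{2aa'}{l^4h^2}\prod_{i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2aa'}{l^4h^2}\cdot\frac{2(L!)^2}{(L-l)!(L+l)!}\le\frac{4aa'}{l^4h^2}.$$
Move the terms with $c_l<0$ to the left. The two sides now describe nonnegative measures with equal moments and a common mass $Z$, where $1\le Z\le1+3a/h\le2$. Divide by $Z$ to obtain the laws of $U$ and $U'$. We have $\mathbb E[U-a]\le\sum_l|c_l|\,l^2h\le7aa'/h$. The remaining bounds follow from those on $c_*$, $c_0$ and $Z$. ∎

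In what follows, each reference under consideration comes with a fixed estimator of $D$ that has accuracy $\delta$ and uses $n\ge1$ samples. Call a pair *$v$-low* if that estimator outputs at most $v$ with probability at least $0.6$. A pair with $D\le v-\delta$ is $v$-low. We shall use the condition
$$k\,(2200\,nLh)^L\le0.05.\tag{7}$$

**Lemma 5 (One link).** *Let $q$ have at most $k$ symbols, and assume (7). Let $\mu,\mu'$ be random nonnegative vectors, each with independent coordinates. For each $i$, suppose that $\mu_i,\mu_i'$ either equal the same constant, or lie in $[0,L^2h]$ and share their first $L$ moments. Suppose also that:*

1. *with probability at least $0.9$, $|\mu|\ge1/4$ and $(\mu/|\mu|,q)$ is $v$-low;*
2. *with probability at least $0.9$, $\mu'$ lies in a set $\mathcal G$ of vectors of mass at least $1/4$.*

*Then some $\mu'\in\mathcal G$ satisfies $D(\mu'/|\mu'|\,\|\,q)\le v+\delta$.*

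*Proof.* We use [WY16, Lemma 3]: if $X,X'\in[0,M]$ share their first $L$ moments and $L>2eM$, then the mixtures $\mathbb E\,\mathrm{Poi}(X)$ and $\mathbb E\,\mathrm{Poi}(X')$ are within $(2eM/L)^L$ in total variation.

Draw independent Poisson counts with means $400n\mu_i$ in one experiment, and with means $400n\mu_i'$ in the other. By (7), the two laws of the count vector are within $0.05$.

List the counted symbols in random order. Given $\mu$ and the length of the list, they are independent samples from $\mu/|\mu|$, and likewise for $\mu'$. Accept if there are at least $n$ symbols and the estimator outputs at most $v$ on the first $n$.

When $|\mu|\ge1/4$, Chebyshev's inequality shows that there are enough symbols with probability at least $0.98$. So the first experiment accepts with probability at least $0.9\cdot0.98\cdot0.6>0.52$. If the conclusion failed, the second would accept with probability at most $0.1+1/3<0.44$. This is a contradiction. ∎

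**Lemma 6 (The last link).** *Let $k$ exceed an absolute constant, let $h\ge100/k$, and assume (7). Suppose that $(p,u_k)$ is $v$-low whenever*
$$p\propto u_k+\nu,\qquad 0\le\nu_i\le L^2h,\qquad|\nu|\le\frac{280}{kh}.$$
*Then $v+\delta\ge1$.*

*Proof.* Apply Lemma 4 with $a=1/k$ and $a'=4/k$. Let $\mu$ and $\mu'$ consist of $k$ independent copies of $U$ and $U'$ respectively. The vector $\nu=\mu-u_k$ is nonnegative and has expected mass at most $28/(kh)$. Markov's inequality gives the first hypothesis of Lemma 5.

We have $\Pr[U'=0]\ge0.7$ and $\Pr[U'=4/k]\ge1/8$. So, with probability at least $0.9$, at least half of the coordinates of $\mu'$ vanish and $|\mu'|\ge1/4$. Lemma 5 now gives a distribution $p'$ with $D(p'\|u_k)\le v+\delta$ that vanishes on a set $E$ with $u_k(E)\ge1/2$.

Send each symbol of $E$ to the second of two outputs with probability $1/(2u_k(E))$, and send everything else to the first output. This channel maps $(p',u_k)$ to the one-bit pair, so $D(p'\|u_k)\ge1$. ∎

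### Proof of Theorem 3

Suppose that, for infinitely many $k$, some divergence $D=D^{(k)}$ has $S_D(k,\delta)\le k^{1-\rho}$. All limits below are taken along these $k$.

Replace $J$ by the least index with the same value of $\rho_J$, and then decrease $\rho$. This preserves the assumptions and lets us take
$$\rho_J<\rho<\rho_{J-1}.$$
Put $n=\lfloor k^{1-\rho}\rfloor$. For every small constant $\eta>0$, the choices
$$L=\lceil1/\eta\rceil,\qquad h=k^{\rho-1-2\eta}\tag{8}$$
satisfy (7) for large $k$.

Call a point $(z,y)$ *$j$-admissible* if $y>0$ and $z>g_j(y)$. We allow $z>1$. For $j<J$, every such point has $z>\rho$.

Relative to a reference $q$, say that a vector $\nu$ has *type $(z,y)$* if
$$0\le\nu\le k^yq,\qquad|\nu|\le k^{\rho-z}.$$
For a list $\Lambda=((z_t,y_t))_{t\le T}$, let $\mathcal F(\Lambda)$ consist of all pairs on at most $k$ symbols with $p\propto q+\sum_t\nu_t$, where each $\nu_t$ has type $(z_t,y_t)$.

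**Claim.** *Let $0\le j<J$, and fix a finite list $\Lambda$ of $j$-admissible points. For large $k$, every pair in $\mathcal F(\Lambda)$ is $(2j+1)\delta$-low.*

**Base case.** For $j=0$, all $z_t$ exceed 1. Thus $d_{TV}(p,q)=o(1/n)$ uniformly on $\mathcal F(\Lambda)$. On samples from $q$, the estimator outputs at most $\delta$ with probability at least $2/3$. On samples from $p$, it therefore does so with probability at least $2/3-o(1)$.

**Inductive step.** Assume the claim for $j$, where $j+1<J$, and let $\Lambda$ consist of $(j+1)$-admissible points. We construct a reference $q'$ and vectors $\mu,\mu'$ for Lemma 5, using one block of symbols for each $t$. We use (8) with one value of $\eta$, small enough for the finitely many requirements below. Types are taken relative to $q'$.

*Case 1: $(z_t,y_t)$ is already $j$-admissible.* The block is a single symbol $i$, with
$$\mu_i=\mu_i'=k^{\rho-z_t+\eta},\qquad q_i'=k^{-y_t-\eta}\mu_i.$$
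Its excess $\mu_i-q_i'$ has type $(z_t-\eta,y_t+\eta)$, which is $j$-admissible for small $\eta$. Put $A_t=\{i\}$.

*Case 2: $(z_t,y_t)$ is not $j$-admissible.* Then $z_t\le1$ and $f_j(z_t)\le y_t<f_{j+1}(z_t)$. By continuity, we may fix $z<z_t$, independently of $\eta$, with $y_t<f_{j+1}(z)$. Note that $z>\rho_{j+1}>\rho$. Put
$$x=f_j(z)\le y_t,\qquad z'=g_j(x+z)\ge z.$$
By (1), for small $\eta$ we have
$$z+2\eta\le z_t,\qquad y_t+3\eta\le x+2z-z'.\tag{9}$$
The block has $N=\lfloor(k-1)/T\rfloor$ symbols. For each of them, set
$$a=k^{\rho-1-z-\eta},\qquad q_i'=k^{-x}a,\qquad a'=k^{y_t+\eta}q_i'.$$
Using (9), we get
$$k^\eta\le\frac{a'}a\le k^{1-2\eta},\qquad\frac{a'}h=k^{y_t-x-z+2\eta}\le k^{z-z'-\eta}\le k^{-\eta}.$$
So Lemma 4 applies. On this block, let $\mu_i$ and $\mu_i'$ be independent copies of $U$ and $U'$.

Split the excess on the block as $\mu_i-q_i'=(a-q_i')+(\mu_i-a)$.

- If $x=0$, the first part vanishes. If $x>0$, it has type $(z+\eta,x)$, which is $j$-admissible because $g_j(x)=z$.
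- The second part is nonnegative and at most $L^2h\le k^{x+z}q_i'$ in each coordinate. Its expected mass is at most $7kaa'/h\le7k^{\rho-z'-2\eta}$. By Markov's inequality, with probability $1-o(1)$ it has type $(z'+\eta,x+z)$, which is $j$-admissible.

Let $A_t$ be the set of symbols in the block with $\mu_i'=a'$. Its size is binomial, with mean at least $Na/(2a')=\Omega(k^{2\eta})$. Hence $\mu'(A_t)\ge Na/4$ with probability $1-o(1)$.

*Combining the blocks.* In both cases, with probability $1-o(1)$,
$$\mu'(A_t)=\Omega(k^{\rho-z_t+\eta}),\qquad\mu'(A_t)=k^{y_t+\eta}q'(A_t).\tag{10}$$
Each block has $q'$-mass $o(1)$ and expected $\mu$-mass $o(1)$. Its expected $\mu'$-mass is the same, because first moments match. Add one more symbol carrying the remaining $q'$-mass, and set $\mu_i=\mu_i'=q_i'$ there. There are at most $k$ symbols in total. We have $|\mu|\ge1$, and $1/2\le|\mu'|\le2$ with probability $1-o(1)$.

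The types listed above form a fixed finite list of $j$-admissible points. By the induction hypothesis, $(\mu/|\mu|,q')$ is $(2j+1)\delta$-low with probability $1-o(1)$. Lemma 5 then gives a realization $\mu'$, satisfying (10) and $1/2\le|\mu'|\le2$, such that $p'=\mu'/|\mu'|$ has
$$D(p'\|q')\le(2j+2)\delta.$$
By (10), for large $k$ the pair $(p',q')$ satisfies the hypothesis of Lemma 3 with $\epsilon_t=k^{\rho-z_t}$ and $x_t=k^{y_t}$. Every pair in $\mathcal F(\Lambda)$ therefore has divergence at most $(2j+2)\delta$, and so is $(2j+3)\delta$-low. This proves the claim.

**End of the proof.** Since $f_{J-1}(\rho)=0<f_J(\rho)$, equation (1) gives $2\rho>g_{J-1}(\rho)$. So $(2\rho-3\eta,\rho)$ is $(J-1)$-admissible for small $\eta$. With the choices (8), for large $k$ we have
$$h\ge\frac{100}k,\qquad L^2h\le\frac{k^\rho}k,\qquad\frac{280}{kh}\le k^{\rho-(2\rho-3\eta)}.$$
Every vector $\nu$ in Lemma 6 thus has type $(2\rho-3\eta,\rho)$ relative to $u_k$. By the claim, that lemma applies with $v=(2J-1)\delta$. It gives $2J\delta\ge1$, a contradiction. ∎

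### Proof of Theorem 4

Put $s=S_D(2,\delta)$ and $n=S_D(u_k,\delta)$. Both are at least 1, because at a uniform reference $D$ takes the value 0 and also a value at least 1. We may assume that both are finite.

Let $\beta=1/(4s)$. Consider $p'=(\beta,1-\beta)$ and $q'=(\xi,1-\xi)$, where $0<\xi\le\beta$. The laws of $s$ samples from $p'$ and from $q'$ are within $1/4$ in total variation. On samples from $p'$, the $s$-sample estimator for the reference $q'$ therefore outputs at most $\delta$ with probability at least $2/3-1/4>1/3$. Hence $D(p'\|q')\le2\delta$.

Now let $p\propto u_k+\nu$, with $\nu\ge0$ and $|\nu|\le1/(16s)$. Apply Lemma 3 with $T=1$, $\epsilon_1=\beta/4$, $x_1=k$ and $\xi=\beta/(4k)$, taking $A_1$ to be the first symbol. It gives $D(p\|u_k)\le2\delta$, so $(p,u_k)$ is $3\delta$-low.

Take $h=4480s/k$ and $L=\lceil2\log k\rceil$, so that $280/(kh)=1/(16s)$. If $2200\,nLh\le1/2$, then (7) holds for $k\ge20$, and Lemma 6 gives $4\delta\ge1$. Since $\delta<1/4$, we must have $2200\,nLh>1/2$. This says that $ns=\Omega(k/\log k)$, with an absolute constant. ∎
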